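# Prescribed-time boundary control of unknown flexible strings: three round trips for exact rest, four for robustness to noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string with a tip mass is driven by a force at the tip, and only the tip displacement is measured. Its density, tension, viscous damping, tip mass and initial state are unknown. We find two thresholds for the prescribed time $T$ in terms of the round-trip time $T_{\min}$. First, one controller, depending only on $T$, brings every string with $3T_{\min}<T$ exactly to rest from every compatible $H^2\times H^1$ state. Second, for a bounded family of strings with $4\sup T_{\min}<T$ and a bounded set of smoother states, another controller gives exact rest without noise and a terminal error $O(\eta^{1/4})$ under measurement noise of size $\eta$. No causal controller can lower the factor 3, and none can lower the factor 4 with any Hölder exponent. Both lower bounds hold for damped strings arbitrarily close to a uniform one. The endpoint cases are not decided.

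## 1. Introduction

Prescribed-time (PT) control asks that a system reach equilibrium at a time chosen by the designer [2]. Zhang, Yang, Wang and Zhou [1] pose this problem for a uniform string with a tip payload. They seek a settling time that does not depend on the initial state or on system parameters, subject to the propagation constraint $T>T_{\min}$. They leave open perturbed strings and the sensitivity to noise that accompanies singular gains [3]. Their controller, however, requires the exact model and the whole displacement profile. This paper asks how long the task takes when neither is available. We use their question and extend their model, but use none of their theorems, since their kernel equations omit a term containing $k_tp_t$ that appears in the derivation.

For known first-order hyperbolic systems, backstepping gives finite-time stabilization by state and output feedback [4,5]. The minimal control time of $2\times2$ systems was found with Titchmarsh's theorem [6]. For unknown coefficients, adaptive designs give asymptotic convergence [7], or finite-time identification of finitely many parameters followed by exponential convergence [8]. Coefficients and initial states have also been recovered together from boundary data [9,10]. These works do not determine the least settling time of an unknown string.

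Control from recorded trajectories is associated with the fundamental lemma [11], which has been extended to Hilbert spaces [12]. Shortest experiments are known for finite-dimensional discrete-time plants [13], and measurement errors can lengthen them [14]. Finite-dimensional counting does not carry over directly to a string, because an exact record on a short interval can contain infinitely many independent equations.

The contributions are as follows.

- One controller stabilizes all strings with $3T_{\min}<T$, without further bounds on their coefficients (Theorem 1).
- On bounded families with $4\sup T_{\min}<T$, and for bounded sets of smoother states, exact convergence is compatible with a Hölder noise gain (Theorem 2).
- Both factors are optimal among all causal controllers, including nonlinear, discontinuous and time-varying ones (Theorem 3). The lower bound 4 is the main result. It shows that between three and four round trips exact rest is possible, but no uniform power-law tolerance to noise is.

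**Notation.** A dot denotes a time derivative, $*$ is convolution in time, and $\delta_a$ is the unit mass at $a$. Unless stated otherwise, inputs and recorded outputs are extended by zero to $t<0$. We put $m(t)=e^{-t^2}$ and $m_+=m1_{t>0}$.

## 2. Mathematical Modeling and Preliminary

A *string* consists of positive functions $\rho,T_f\in C^1[0,1]$, a real function $d\in C[0,1]$ and a mass $M>0$. Its motion satisfies
$$
\begin{aligned}
&\rho p_{tt}+d\,p_t=(T_fp_x)_x,\qquad p(0,t)=0,\\
&T_f(1)p_x(1,t)+Mp_{tt}(1,t)=u(t),\qquad y(t)=p(1,t).
\end{aligned}\tag{1}
$$
Set $\xi(x)=\int_0^x\sqrt{\rho/T_f}$, $L=\xi(1)$, $T_{\min}=2L$ and $Z=\sqrt{\rho T_f}$. The waves $P=Z(p_\xi+p_t)$ and $Q=Z(p_\xi-p_t)$ obey
$$
P_t-P_\xi=\mu_1(Q-P),\qquad Q_t+Q_\xi=\mu_2(P-Q),\qquad \mu_{1,2}=\tfrac12\big(d/\rho\pm Z_\xi/Z\big).\tag{2}
$$
At the wall $P=Q$, and at the tip
$$
P-Q=2Z\dot y,\qquad M\ddot y+\tfrac12(P+Q)=u.\tag{3}
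$$

The state $X=(p,q,v)$ represents $(p,p_t,\dot y)$. It lies in $\mathcal H=\{p\in H^1:p(0)=0\}\times L^2\times\mathbb R$, with norm given by $\|X\|^2=\int_0^1(T_fp_x^2+\rho q^2)+Mv^2$. Then $\dot X=\mathcal AX+\mathcal Bu$, where $\mathcal B=(0,0,1/M)$ and
$$
D(\mathcal A)=\{X\in\mathcal H:\ p\in H^2,\ q\in H^1,\ q(0)=0,\ q(1)=v\}.
$$
The operator $\mathcal A$ is invertible and is a bounded perturbation of a skew-adjoint operator. It generates a group $S(t)$.

Let $\mathcal S(\tau_0,\Lambda)$ be the family of strings with $T_{\min}\le\tau_0$ for which $\|\rho\|_{C^1}$, $\|T_f\|_{C^1}$, $|d|$, $1/\rho$, $1/T_f$, $M$ and $1/M$ are at most $\Lambda$.

The measurement is $\tilde y=y+n$, where $n$ is noise. A *controller* is any map $\tilde y\mapsto u$ on $L^2(0,T)$ such that $u|_{(0,t)}$ depends only on $\tilde y|_{(0,t)}$. The force is zero after $T$. Both definitions below include the requirement that the closed loop have exactly one solution on each $[0,t]$, $t\le T$.

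**Definition 1.** A controller *PT stabilizes* a family of strings if $X(T)=0$ for every string in the family and every $X_0\in D(\mathcal A)$, when $n=0$.

**Definition 2.** A controller is *PT robust* on a family if there are $C,\theta>0$ such that
$$
\|X(T)\|\le C\|n\|_{L^2(0,T)}^\theta
$$
for every string in the family, every $X_0\in D(\mathcal A^3)$ with $\|\mathcal A^3X_0\|\le1$, and every $n$ with $\|n\|_{L^2}\le1$.

**Lemma 1.** (a) For nonzero distributions whose supports are bounded below, $\inf\operatorname{supp}(f*g)=\inf\operatorname{supp}f+\inf\operatorname{supp}g$.

(b) If $W\in L^1$ has compact support and $W*m$ is constant on an interval, then $W=0$.

*Proof.* Part (a) is Titchmarsh's theorem. In (b), $W*m$ is analytic and tends to zero at infinity, so it vanishes. The Fourier transform of $m$ has no zeros. ∎

A *free output* is the tip displacement $y_0$ of a motion $S(t)X_0$, $t\in\mathbb R$. Let $G$ be the free output of the state $\mathcal B$, multiplied by $1_{t>0}$. Then $y=y_01_{t>0}+G*u$.

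An *annihilator* is a compactly supported function $\alpha_0$ such that $\alpha_0*y_0=0$ for all free outputs. If it is supported in $[0,\tau]$, then so are
$$
\beta_0=\alpha_0*G\qquad\text{and}\qquad \alpha_0*y-\beta_0*u=\alpha_0*(y_01_{t>0}).\tag{4}
$$

**Lemma 2.** Let $\tau>T_{\min}$ and let $I$ be a bounded interval.

(a) Free outputs satisfy $\|X_0\|\le C\|\ddot y_0\|_{L^2(0,\tau)}$, $\|\ddot y_0\|_{L^2(I)}\le C\|X_0\|$ and $\|y_0\|_{L^2(I)}\le C\|y_0\|_{L^2(0,\tau)}$.

(b) On bounded time intervals, $\|\mathcal AX(t)\|\le C(\|\mathcal AX_0\|+\|u\|_{L^2})$. Any $X_0\in D(\mathcal A)$ can be steered to any $X_1\in D(\mathcal A)$ in time $\tau$, with $\|u\|_{L^2}\le C(\|\mathcal AX_0\|+\|\mathcal AX_1\|)$.

(c) For $\epsilon>0$ there is an annihilator supported in $[0,\tau+2\epsilon]$, equal to $1$ on $(0,\epsilon)$, with total variation at most $C$.

The constants are uniform on $\mathcal S(\tau_0,\Lambda)$ if $\tau>\tau_0$.

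*Proof.* We use the classical sidewise estimate. Take a free motion with $X_0\in D(\mathcal A)$, and let $r\in\{2,\infty\}$. Integration of (2) along characteristics and Gronwall's inequality in $\xi$ give
$$
\|(P,Q)(\xi,\cdot)\|_{L^r(L-\xi,\,\tau-L+\xi)}\le C\|(P,Q)(L,\cdot)\|_{L^r(0,\tau)}.\tag{5}
$$
This uses no boundary condition.

Let $\bar v$ be the mean of $\dot y$ on $(0,\tau)$, and choose $p^*$ with $(T_fp^*_x)_x=d$ and $p^*_x(1)=0$. Apply (5) to the solution $p-\bar v(t+p^*)$. By (3) and Poincaré's inequality, its tip data are bounded by $C\|\ddot y\|_{L^r}$. Its velocity at the wall is $-\bar v$, so $|\bar v|\le C\|\ddot y\|_{L^r}$. Hence $\|\dot y\|_{L^r}$ and the right side of (5) for $p$ are bounded by $C\|\ddot y\|_{L^r(0,\tau)}$.

For $r=2$, integration in $\xi$ bounds $\int_L^{\tau-L}\|X(t)\|^2dt$, which gives the first inequality of (a). The sidewise estimate from $\xi$ towards $L$, integrated in $\xi$, gives the second. Both extend by density. Applying them to $\mathcal A^{-2}X_0$ gives the third.

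For (b), put $J(p,q,v)=(-p,q,v)$, so that $\mathcal A^*=J\mathcal AJ$. Let $\Phi u=\int_0^\tau S(\tau-s)\mathcal Bu(s)\,ds$, and let $y_\Psi$ be the free output of $J\Psi$. For $\Psi\in D(\mathcal A^*)$,
$$
\langle\Phi u,\mathcal A^*\Psi\rangle=\int_0^\tau u(s)\,\ddot y_\Psi(\tau-s)\,ds.
$$
By (a), $\mathcal A\Phi:L^2\to\mathcal H$ is bounded for every final time. For $\tau>T_{\min}$ its adjoint is bounded below, so it has a bounded right inverse.

For (c), the case $r=\infty$ bounds $P,Q$ at time $\tau/2$. Forward integration along characteristics, using the boundary conditions, then gives $|\ddot y(\tau+\epsilon)|\le C\max_{[0,\tau]}|\ddot y|$. Applied to $\mathcal A^{-2}X_0$, this is the same inequality for all free outputs $y_0$. By the Hahn–Banach theorem and translation invariance, there is a measure $\gamma$ on $[\epsilon,\tau+\epsilon]$, of total mass at most $C$, with $y_0=\gamma*y_0$. Take $\alpha_0=1_{(0,\epsilon)}*(\delta_0-\gamma)$. ∎

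**Remark 1.** By (b), no state outside $D(\mathcal A)$ can be brought to rest by an $L^2$ force. Definition 1 therefore covers all possible states. This effect of a point mass is familiar from [15].

## 3. PT boundary controller design

### 3.1. Selection of the controller and PT stability

**Algorithm 1.** Put $\tau=T/3$.

- **Step 1.** On $(0,2\tau)$ apply the Volterra feedback $u=m_+*y$.
- **Step 2.** Find $\alpha,\beta\in L^2(0,\tau)$, with $\alpha\ne0$, such that $\alpha*y=\beta*u$ on $(\tau,2\tau)$.
- **Step 3.** Consider the $L^2$ extensions $(\bar u,\bar y)$ of the recorded pair that vanish after $T$ and satisfy $\alpha*\bar y=\beta*\bar u$ on $(\tau,\infty)$. Apply the force $\bar u$ of least norm.

If a step has no solution, set $u=0$ from then on. Step 1 uses the principle that a sufficiently complex feedback can replace external excitation [16].

**Theorem 1.** Algorithm 1 PT stabilizes the family of all strings with $3T_{\min}<T$. For each such string there is $C$ such that
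$$
\sup_{t\ge0}\|\mathcal AX(t)\|+\|u\|_{L^2}\le C\|\mathcal AX_0\|.
$$

*Proof.* Step 1 is a Volterra equation and has a unique solution. If $X_0=0$, the force is zero throughout. Let $X_0\ne0$.

Lemma 2 gives an annihilator $\alpha_0\ne0$ supported in $[0,\tau']$ for some $\tau'<\tau$. The pair $(\alpha_0,\beta_0)$ solves Step 2. We show that every solution $(\alpha,\beta)$ predicts the output correctly.

Continue the feedback of Step 1 for all time. Then
$$
(\alpha_0-\beta_0*m_+)*y=A_0,\qquad(\alpha-\beta*m_+)*y=A+R,
$$
where $A_0$, $A$ and $R$ are supported in $[0,\tau']$, $[0,\tau]$ and $[2\tau,\infty)$, respectively. By (4) and Lemmas 1(a) and 2(a), $A_0\ne0$. Eliminating $y$ gives
$$
\alpha*A_0-\alpha_0*A=m_+*(\beta*A_0-\beta_0*A)\qquad\text{on }(-\infty,2\tau).
$$
The left side and the bracket are supported in $[0,\tau+\tau']$. On $(\tau+\tau',2\tau)$ we may replace $m_+$ by $m$. Lemma 1(b) shows that the bracket vanishes, and hence so does the left side. Consequently
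$$
(\alpha*G-\beta)*A_0=0,\qquad \alpha_0*\big(\alpha*(y_01_{t>0})-A\big)=0.
$$
By Lemma 1(a), $\beta=\alpha*G$ and $\alpha*(y_01_{t>0})=A$. Thus the output $y[u]$ produced from $X_0$ by *any* force satisfies $\alpha*y[u]=\beta*u$ on $(\tau,\infty)$.

An extension therefore satisfies the equation of Step 3 exactly when $\alpha*(\bar y-y[\bar u])=0$, that is, when $\bar y=y[\bar u]$. By Lemma 2(a), the admissible forces are exactly those giving $X(T)=0$. Lemma 2(b) shows that they exist and bounds the least one. It also gives the estimate for the state. ∎

### 3.2. Robustness of the closed-loop system to noise

**Algorithm 2.** Given $T>4\tau_0$ and $R>0$, put $\tau=T/4$ and $\epsilon=(\tau-\tau_0)/4$.

- **Step 1.** On $(0,3\tau)$ apply $u(t)=m_+(t-\tau)$.
- **Step 2.** Minimize $\|\frac d{dt}(\alpha*\tilde y-\beta*u)\|_{L^2(\tau,3\tau)}$ over $\alpha,\beta$ supported in $[0,\tau]$, of total variation at most $R$, with $\alpha=1$ on $(0,\epsilon)$.
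- **Step 3.** Minimize $\|\alpha*\bar y-\beta*\bar u\|_{L^2(\tau,\infty)}$ over extensions $(\bar u,\bar y)$ of the recorded pair that vanish after $T$ and have $L^2(3\tau,T)$ norms at most $R$. Apply $\bar u$.

Both problems are convex. For $R\ge2$, minimizers exist by Helly's theorem and weak compactness, and any choice may be used.

**Theorem 2.** Let $T>4\tau_0$. If $R$ is large enough in terms of $T,\tau_0,\Lambda$, then Algorithm 2 is PT robust on $\mathcal S(\tau_0,\Lambda)$ with $\theta=1/4$.

*Proof.* Take annihilators $\alpha_0$ from Lemma 2(c), supported in $[0,\tau-\epsilon]$. For any $\alpha,\beta$ of bounded variation supported in $[0,\tau]$, put $K=\alpha*G-\beta$ and $r=\alpha*y-\beta*u$. We first prove the uniform estimate
$$
\|K\|_{L^2(0,6\tau)}\le C\|K\|_{L^2(0,2\tau)}\le C'\|\dot r\|_{L^2(\tau,3\tau)}.\tag{6}
$$
For $t>\tau$, $K$ is a free output, so Lemma 2(a) gives the first inequality.

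For $i=0,1,2$, choose uniformly bounded $u_i\in L^2(-\tau,0)$ steering $0$ to $\mathcal A^iX_0$. For $t>\tau$,
$$
\alpha*y_0^{(i)}=K*u_i,\qquad r=K*(u_0+u).\tag{7}
$$
The free output $q=\alpha*\dot y_0$ thus satisfies $\|q\|_{H^1(\tau,3\tau)}\le C\|K\|_{L^2(0,2\tau)}$, and
$$
\dot r(t+\tau)=q(t+\tau)+K(t)+\int_0^t\dot m(t-s)K(s)\,ds,\qquad 0<t<2\tau.
$$

Suppose the second inequality fails. There are then strings, states and kernels with $\|K\|_{L^2(0,2\tau)}=1$ and $\dot r\to0$. Along a subsequence, $q$ converges in $L^2$ and $\alpha_0$ converges in $L^1$. Inverting the Volterra operator shows that $K$ converges in $L^2(0,2\tau)$ to a nonzero limit.

Now $W=\alpha_0*K=\alpha*\beta_0-\alpha_0*\beta$ is supported in $[0,2\tau-\epsilon]$, and $\alpha_0*q=0$. In the limit, $W*m$ is therefore constant on $(2\tau-\epsilon,2\tau)$, so $W=0$. The limiting $\alpha_0$ equals $1$ on $(0,\epsilon)$. Lemma 1(a) forces $K=0$ on $(0,2\tau)$, a contradiction. This proves (6).

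Let $\eta=\|n\|_{L^2}\le1$, and set $n=0$ after $3\tau$, where it is not used. For large $R$, the pair $(\alpha_0,\beta_0)$ is admissible in Step 2 and has cost $O(\eta)$. By (6), the selected pair has $\|K\|_{L^2(0,6\tau)}\le C\eta$. By (7), $\|r\|_{L^2(\tau,5\tau)}\le C\eta$ for every force allowed in Step 3.

For large $R$, the true least-norm null control and its output are admissible in Step 3. The minimum there is thus $O(\eta)$. For the selected extension, $\Delta=y[\bar u]+n-\bar y$ vanishes before $3\tau$ and satisfies $\|\alpha*\Delta\|_{L^2(0,5\tau)}\le C\eta$.

The measure $\dot\alpha-\delta_0$ is supported in $[\epsilon,\tau]$ and has total mass at most $R$. A finite Neumann series shows that $Y(t)=\int_0^t\Delta$ satisfies $\|Y\|_{L^2(0,5\tau)}\le C\eta$. On $(T,T+\tau)$, $\dot Y$ is the free output of $X(T)$, so $\|Y^{(4)}\|_{L^2}\le C$ by Lemma 2. Interpolation gives
$$
\|X(T)\|\le C\|Y^{(3)}\|_{L^2(T,T+\tau)}\le C\eta^{1/4}.\qquad∎
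$$

**Remark 2.** Algorithm 2 has a force bounded in $L^2$ independently of the noise. Unlike Algorithm 1, it probes even a string that is initially at rest. The constant in (6) is not explicit.

## 4. Optimality of the prescribed time

Fix a uniform undamped string, as in [1], and any neighborhood of its coefficients $(\rho,T_f,d)$ in $C^1\times C^1\times C$. Let $\mathcal N$ consist of the strings in that neighborhood with the same wave speed, the same tip mass, and $d\ge0$. They all have the same $T_{\min}$.

**Theorem 3.**

(i) If $T<3T_{\min}$, no controller PT stabilizes $\mathcal N$, even if it is told the initial state.

(ii) If $T<4T_{\min}$, no controller is PT robust on $\mathcal N$, for any $\theta>0$.

Rescale time so that $T_{\min}=1$, and let $Z_0$ be the impedance of the uniform string. We parametrize motions by the force at the wall, as in flatness-based control [17].

**Lemma 3.** To each sufficiently small $(e,f)\in C[0,1]^2$ one can continuously assign a string with the given wave speed and tip mass and with $Z(L)=Z_0$. The pair $(0,0)$ gives the uniform string. Put $E=\delta_0+e$ and $F=\delta_1+f$. The motions of the string are parametrized by $w(t)=P(0,t+L)$, with
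$$
P(L,\cdot)=\frac{E*w}{\int E},\qquad Q(L,\cdot)=\frac{F*w}{\int F},\qquad y=B*w,\qquad 2Z_0\dot B=\frac E{\int E}-\frac F{\int F}.\tag{8}
$$
Here $B$ is supported in $[0,1]$, and $X(t)$ is a bounded linear function of $w\in C[t-1,t]$. If $f=0$ and $e<0$, then $d>0$.

*Proof.* For $c_1,c_2\in C[0,L]$, solve
$$
E_\xi=\delta_0-\int_0^\xi c_1(a)F_a\,da,\qquad F_\xi=\delta_{2\xi}+\int_0^\xi c_2(a)\,\delta_{2(\xi-a)}*E_a\,da.
$$
Successive approximation shows that $E_\xi-\delta_0$ and $F_\xi-\delta_{2\xi}$ are continuous functions on $0\le t\le2\xi\le1$, depending analytically on $(c_1,c_2)$. Their linear terms are $-\frac12c_1(t/2)$ and $\frac12c_2(\xi-t/2)$. The inverse function theorem gives $(c_1,c_2)$ with $(E_L,F_L)=(E,F)$.

Put $\pi_1=\int E_\xi$ and $\pi_2=\int F_\xi$. Differentiation shows that
$$
P=\pi_1^{-1}(E_\xi*w)(t-L+\xi),\qquad Q=\pi_2^{-1}(F_\xi*w)(t-L+\xi)
$$
solve (2) and the wall condition, with $\mu_1=c_1\pi_2/\pi_1$ and $\mu_2=c_2\pi_1/\pi_2$. By sidewise uniqueness, these are all the motions. Define the string by
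$$
Z_\xi/Z=\mu_1-\mu_2,\quad Z(L)=Z_0,\quad \xi=Lx,\quad \rho=LZ,\quad T_f=Z/L,\quad d=\rho(\mu_1+\mu_2).
$$
Then $p=\int_0^\xi(P+Q)/(2Z)$ and (3) give the statements about $X$ and $B$. If $f=0$, then $c_2=0$ and $c_1(\xi)=-2e(2\xi)$. ∎

We always take $\|e\|_{L^1}+\|f\|_{L^1}\le1/2$. The triangle inequality gives
$$
\|w\|_{L^2(a-1,b)}\le2\|E*w\|_{L^2(a,b)}+2\|F*w\|_{L^2(a,b)}\qquad(b\ge a+1).\tag{9}
$$
Since the motion is free after $T$, (3) and Lemma 2(a) then give
$$
\|w\|_{L^2(T-1,b)}\le C_b\|X(T)\|\qquad(b>T-1).\tag{10}
$$

We now construct four strings. Fix a small $h>0$ and a smooth $\varphi\ge0$ with support $[0,h]$. For small $\lambda_0>0$, let $E^\infty$ be the convolution exponential of $-\lambda_0(1_{t>0}+\varphi)$. Let $k$ be smooth, with support $[1-3h,1-2h]$ and $\int k=0$, and small compared with $\lambda_0$. Apply Lemma 3 to
$$
E_j=1_{[0,1]}E^\infty-jk,\qquad F=\delta_1,\qquad j=0,1,2,3.
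$$
These strings have $d>0$ and lie in the interior of the chosen neighborhood. They coincide for $\xi\ge L-h$.

Choose a small smooth $\psi$ with support $[-h,-h/2]$. Before time $0$, move each string from rest so that $E_j*w_j=\psi$. This takes the same smooth force, supported in $[-h,-h/2]$, for every $j$. It produces a common state $X_0$ with $\|\mathcal A^3X_0\|$ as small as desired. From time $0$, run the controller.

**Lemma 4.** For $i=0,1,2$, the divided difference of $j\mapsto w_j$ over any $i+1$ indices has support starting exactly at $i-(3i+1)h$.

*Proof.* Put $a_j=E_j*w_j$, and let inverses denote causal convolution inverses. For $t<2-4h$, the support of $k$ gives
$$
Q_j(L,t)=w_j(t-1)=(E_0^{-1}*a_j)(t-1).
$$
Together with (3), this is a delay system independent of $j$, and it is solved uniquely by steps. The four strings therefore have the same input-output map up to time $2-4h$. By closed-loop uniqueness, $a_j=a_0$ up to that time.

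On this interval the divided difference is the convolution of $a_0$, of $i$ copies of $k$, and of the relevant $E_j^{-1}$. Apply Lemma 1(a). ∎

*Proof of Theorem 3(i).* Choose $h$ with $T-1<2-7h$. If three of the strings were at rest at time $T$, their functions $w_j$ would vanish after $T-1$, by (10). This contradicts Lemma 4 with $i=2$. ∎

The proof of Theorem 3(ii) is given in Appendix A.

## 5. Conclusion

For $\Lambda$ large enough, the infimum of the feasible prescribed times on $\mathcal S(\tau_0,\Lambda)$ is $3\tau_0$ for exact stabilization and $4\tau_0$ for Hölder robustness. The conflict between exact convergence and noise tolerance raised in [1] is thus unavoidable for unknown strings between these two times. Above the second, both can be achieved in the sense of Definition 2.

The endpoint times remain open. The lower bounds use arbitrarily small unknown damping, so they do not settle the problem for strings known to be exactly undamped. Numerical implementation is not studied here.

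## Appendix A. Proof of Theorem 3(ii)

A record of duration $t_1<3$ constrains the two kernels in (8) on an interval of length $t_1-1<2$. Many strings therefore fit it up to exponentially small noise. We must show that the controller cannot stop them all, whatever force it chooses. We first set up a calculus in which such small errors count as zero.

### A.1. Signals modulo negligible errors

A *frame* is a pair of sequences $\omega\in\mathbb R$ and $\ell\to\infty$ with $\log(2+|\omega|)=O(\ell)$. We suppress the sequence index. A quantity is *negligible* if it is $O(e^{-K\ell})$ for every $K$.

A *signal* is a sequence $x$ of distributions, supported in a fixed bounded interval, whose Laplace transforms satisfy
$$
|\hat x(s)|\le e^{C\ell+C|\operatorname{Re}s|}(1+|s|)^C.
$$
We identify $x$ with $0$ if $\hat x(i\omega+\ell\zeta)$ is negligible locally uniformly in $\zeta\in\mathbb C$. Only finitely many signals will be used, and we pass to subsequences freely.

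Signals form a commutative ring under convolution, now written as a product. Put $z^a=\delta_a$ and $\partial=\dot\delta_0$. Multiplication by $t$ is a derivation $\vartheta$ of this ring. It is well defined by Cauchy's estimate.

We use two classical facts [18, Theorem 4.1.9 and §§16.1–16.3].

1. A sequence of subharmonic functions on a domain, locally bounded above, has a subsequence that either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic function. A continuous limit bounds the sequence from above, up to $o(1)$, on compact sets.
2. If $\upsilon\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $\upsilon\le C+C|\operatorname{Re}\zeta|$, then $\upsilon(R\zeta)/R\to\max_{t\in I}(-t\operatorname{Re}\zeta)$ in $L^1_{\rm loc}$ as $R\to\infty$, for some compact interval $I$. This also holds for $\upsilon=\log|\hat x|$, where $x$ is a nonzero compactly supported distribution and $I$ is the convex hull of its support.

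For a signal $x\ne0$, let $\upsilon_x$ be the limit of $\ell^{-1}\log|\hat x(i\omega+\ell\zeta)|$. Negligible changes do not affect it. Call the interval from fact 2 the *hull* $[x_-,x_+]$. Write $\operatorname{len}x$ for its length and $H_x$ for the limit in fact 2. For $x=0$, put $x_-=+\infty$ and $x_+=-\infty$.

Since $\upsilon_{xy}=\upsilon_x+\upsilon_y$ and $\upsilon_{x+y}\le\max(\upsilon_x,\upsilon_y)$, products of nonzero signals are nonzero, and
$$
(xy)_\pm=x_\pm+y_\pm,\qquad (x+y)_-\ge\min(x_-,y_-),\qquad (x+y)_+\le\max(x_+,y_+).\tag{11}
$$
Each inequality is an equality when the two endpoints in it differ. The hull lies in any closed interval supporting $x$, and $\partial$ has hull $\{0\}$.

We say that $x$ has a *gap* on $(a,b)$ if $x=A+R$ with $A_+\le a$ and $R_-\ge b$. By (11), neither endpoint of the hull lies in a gap.

Given finitely many signals, choose $\Omega\le\ell^2$ with $\Omega/\ell\to\infty$ so slowly that
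$$
\Omega^{-1}\log|\hat x(i\omega+\Omega\zeta)|\longrightarrow H_x\quad\text{in }L^1_{\rm loc}\tag{12}
$$
for the nonzero ones, while the same expression tends to $-\infty$ locally uniformly for the zero ones. A diagonal argument allows this. Put
$$
g(t)=e^{i\omega t-\Omega t^2}\frac{\sin\Omega t}{\pi t},\qquad
\hat g(i\omega+\Omega\zeta)=\sqrt{\frac\Omega{4\pi}}\int_{-1}^1e^{\Omega(\zeta-ia)^2/4}\,da.
$$
This transform is $1+O(e^{-c\Omega})$ near each compact subset of $i(-1,1)$. Its modulus is at most
$$
\exp\Big(\tfrac\Omega4\big[(\operatorname{Re}\zeta)^2-\max(|\operatorname{Im}\zeta|-1,0)^2\big]\Big).\tag{13}
$$

**Lemma 5.** The function $g*x$ and each of its derivatives are $O(e^{C\ell})$. They are negligible outside any neighborhood of the hull of $x$, and everywhere if $x=0$. Multiplying $g*x$ by a smooth cutoff equal to one near the hull gives a representative of $x$.

*Proof.* Fourier inversion gives the first bound and the case $x=0$. For $t\le x_--\epsilon$, invert the Laplace transform on $\operatorname{Re}s=\epsilon\Omega$. Use (12) and fact 1 for bounded $\zeta$, and the decay in (13) for large $\zeta$. This gives the bound $Ce^{-\epsilon\Omega(x_--t)/2}$, also for derivatives. The right tail is symmetric. These tails have negligible transforms in the frame, where $\hat g-1$ is also negligible. ∎

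In particular, $\vartheta$ does not enlarge hulls.

The next lemma is a time-bandwidth count in the spirit of [19]. Counting arguments for exponential instability of inverse problems appear in [20].

**Lemma 6.** Let $x_k$ be finitely many signals. Let $J_k$ and $I_i$ be finitely many bounded intervals with $\sum|J_k|>\sum|I_i|$. There are a new frame and signals $\phi_k$ supported in $J_k$, not all zero, such that $\sum x_k\phi_k$ has a gap on each $I_i$. The new frame can preserve all identities and hulls in any given finite list.

*Proof.* Choose $\Omega$ as in (12) for the given list, and fix a small $\epsilon>0$. Let $\phi_k$ be a combination of point masses in $J_k$, on a grid of spacing $\pi/((1-\epsilon)\Omega)$. Normalize the full coefficient vector to have Euclidean norm one. Put
$$
Y=g*\sum_kx_k\phi_k,\qquad \chi_i=1_{I_i+[-\epsilon,\epsilon]}*\big(\sqrt{\Omega/\pi}\,e^{-\Omega t^2}\big).
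$$
Require the Fourier transform of $\chi_iY$ to vanish at those points of $2\pi(|I_i|+4\epsilon)^{-1}\mathbb Z$ that lie within $(1+\epsilon)\Omega$ of $\omega$. The numbers of unknowns and conditions are, respectively,
$$
\frac{(1-\epsilon)\Omega}\pi\sum|J_k|+O(1),\qquad \frac{(1+\epsilon)\Omega}\pi\sum(|I_i|+4\epsilon)+O(1).
$$
For small $\epsilon$ there is therefore a normalized solution.

By (13) and the Gaussian decay of $\hat\chi_i$, the remaining Fourier samples have absolute sum $O(e^{-c\Omega})$. Poisson summation makes the periodization of $\chi_iY$ exponentially small. On $I_i$, the other translates and $1-\chi_i$ are exponentially small too. Hence $Y=O(e^{-c\Omega})$ on $I_i$.

By Parseval's identity, some $|\hat\phi_k(i\omega')|$ is bounded below at a point with $|\omega'-\omega|\le(1-\epsilon)\Omega$. Take the frame $(\omega',\ell')$, where $\ell'\ge\ell$ and $\ell'/\Omega\to0$. In it, this $\phi_k$ is nonzero and $\hat g-1$ is negligible. Cutting $Y$ at the endpoints of $I_i$, and discarding its Gaussian tails, gives the gap.

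Old zero signals stay zero. Each $H_x$ is homogeneous and invariant under imaginary translations. If $\ell'/\Omega\to0$ slowly enough, (12) shows that the new limit function of each old nonzero signal is $H_x$. Its hull is therefore unchanged. ∎

**Lemma 7.** Suppose $W\ne0$ divides a power of $x$. If $\Xi=x\,\vartheta W+yW$ is nonzero, then $\operatorname{len}\Xi\ge\operatorname{len}W$.

*Proof.* Fix a disc in the $\zeta$ plane, and list the corresponding zeros $s_j$ of $\hat W$ with multiplicity. There are $O(\ell)$ of them, because the normalized logarithms converge. The numbers $\hat x(s_j)$ are uniformly negligible. The function
$$
\hat\Xi(s)+\sum_j\hat x(s_j)\frac{\hat W(s)}{s-s_j}
$$
therefore differs negligibly from $\hat\Xi$. It is divisible by $\hat W$ in the disc, since $\widehat{\vartheta W}=-\hat W'$.

Thus $\upsilon_\Xi-\upsilon_W$ is subharmonic in every disc. So is $H_\Xi-H_W$, whose Laplacian is $\operatorname{len}\Xi-\operatorname{len}W$ times length measure on the imaginary axis. ∎

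### A.2. An algebraic consequence of robustness

Suppose a controller is PT robust on $\mathcal N$ with $T<4$. Choose
$$
\max(T-1,5/2)<t_1<3,\qquad \sigma=\max(T-1,t_1-1),\qquad 80h<3-t_1.
$$
Run the four strings of Section 4 without noise. By (10), each $w_j$ is supported in $[-h,\sigma]$.

Start with the frame $\omega=0$, $\ell=1,2,\dots$. There, every fixed distribution has its ordinary convex support as its hull. In each use of Lemma 6, preserve the hulls of all fixed distributions used below, together with all earlier identities and hulls.

Fix one of the four strings and write $E,w$ for $E_j,w_j$. Since $2-40h>t_1-1+40h$, Lemma 6 gives $V\ne0$ with
$$
[V_-,V_+]\subset[20h,2-20h],\qquad Vw=A+R,\qquad A_+\le1-20h,\qquad R_-\ge t_1+20h.\tag{14}
$$
For any such $V$, let $\mathcal I$ be the ideal of signals $x$ for which $V$ divides $xA$. Put $U=VE^{-1}$, where the causal inverse is truncated at time $3$.

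**Lemma 8.** Let $0<\gamma\le4h$ and $N=\lceil16/\gamma\rceil$. Suppose $\phi\ne0$ has hull in $[-16h,16h]$ and
$$
\phi U=f+R',\qquad f_+\le1-\gamma,\qquad R'_-\ge1+\gamma.
$$
Then $W=\phi V$ equals $fE-ze$, where $e$ and $f$ have hulls in $[\gamma,1-\gamma]$. Moreover, $(\partial f)^N\in\mathcal I$.

*Proof.* Define $ze=fE-\phi V$. Its right endpoint is at most $2-\gamma$. It also equals $-R'E$ plus a signal starting after time $3$, so its left endpoint is at least $1+\gamma$. Also $f_-\ge4h$. This proves the first claim.

By Lemma 5 and (14), we can choose smooth representatives $e,f$ supported in $[\gamma/2,1-\gamma/2]$ such that
$$
(fE-ze)w\ \text{ and its derivatives are negligible on }[1-2h,t_1+2h].\tag{15}
$$
After multiplying $\phi$ by a unit $e^{-K\ell}$, we may assume that $e,f\to0$ in $C^5$.

*Step 1: nearby motions with almost the same tip waves.* Fix $\beta\in[0,\gamma/4]$. For complex $|\lambda_1|,|\lambda_2|\le3$, put
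$$
(e_\lambda,f_\lambda)=z^\beta\partial\big(\lambda_1\operatorname{Re}(e,f)+\lambda_2\operatorname{Im}(e,f)\big),\qquad W_\lambda=f_\lambda E-ze_\lambda.
$$
Let $\epsilon=h/2$. Since $E$ and $w$ are real, (15) shows that $W_\lambda w$ is negligible in $C^4[1-\epsilon,t_1]$.

For $v\in C^4[-1-\epsilon,t_1]$, define on $[-\epsilon,t_1]$
$$
r_1=Ev+e_\lambda(w+v),\qquad r_2=zv+f_\lambda(w+v).
$$
Choose a smooth $\chi$ equal to one near $(-\infty,-\epsilon]$ and to zero near $[0,\infty)$. Solve
$$
\chi(t)r_2(t+1)+(1-\chi(t))r_1(t)=0,\qquad -1-\epsilon\le t\le t_1.\tag{16}
$$
We take the parameter $\lambda_0$ of Section 4 small in terms of $h$. The operator acting on $v$ is then a small perturbation of the identity on $C^4$. Hence $v$ exists, is holomorphic in $\lambda$, and tends to zero in $C^4$. Put $w^\lambda=w+v$.

Commutativity gives
$$
(E+e_\lambda)r_2-(z+f_\lambda)r_1=W_\lambda w\qquad\text{on }[1-\epsilon,t_1].\tag{17}
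$$
By (16), $r_1$ vanishes on $[0,t_1]$ and $r_2$ vanishes on $[-\epsilon,1-\epsilon]$. With $r=r_2-zr_1$, equation (16) also gives
$$
r_1(t)=-\chi(t)r(t+1),\qquad r_2(t+1)=(1-\chi(t))r(t+1)\qquad(-\epsilon\le t\le t_1-1).
$$
Thus $r_1,r_2$ are bounded in $C^4$ by a constant times $r$. Absorbing the small terms in (17) shows that they are negligible in $C^4$.

*Step 2: these motions must also stop.* For real $\lambda$, Lemma 3 realizes $(E+e_\lambda,z+f_\lambda)$ by a string in $\mathcal N$. The function $w^\lambda$ defines a motion of it on $[-\epsilon,t_1]$. The perturbations have mean zero. By (3) and (8), the differences $u^\lambda-u$ and $\dot y^\lambda-\dot y$ are therefore negligible in $C^3$.

To control the constant in $y^\lambda-y$, use the identity
$$
(z+f_\lambda)(y^\lambda-y)=B^\lambda r_2+\big(zB^\lambda-(z+f_\lambda)B\big)w
$$
at time $1$. By (8), the last bracket is a fixed multiple of the compactly supported primitive of $W_\lambda$. The right side is negligible by (15), and $z+f_\lambda$ has integral one. Hence $y^\lambda-y$ is negligible.

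Recall that $u=0$ on $[-\epsilon,0)$. Subtract from the new motion the response, from rest at $-\epsilon$, to the force $(1-\chi)(u^\lambda-u)$. This correction is negligible. The corrected motion has force $u$ on $[0,t_1]$. It is $C^3$ in time on $[-\epsilon,0]$ and free just before $0$. Its state $X_0^\lambda$ thus lies in $D(\mathcal A^3)$, with
$$
\|\mathcal A^3X_0^\lambda\|\le C\|w^\lambda\|_{C^3[-1-\epsilon,0]}+o(1)\le1,
$$
provided $\psi$ was chosen small.

Start the new string at $X_0^\lambda$. Add the negligible noise that makes its output under $u$ equal to $y$ up to time $t_1$, and no noise afterwards. By causality and uniqueness, the controller applies $u$ up to $t_1$. Robustness makes the terminal state negligible. By (9) and (10), $w^\lambda$ is negligible in $L^2(\sigma,t_1)$, uniformly for real $\lambda$.

*Step 3: propagation of this vanishing.* The two-constants theorem, applied in each variable, extends the last conclusion to complex $|\lambda_i|\le2$. Set $(\lambda_1,\lambda_2)=(\lambda,i\lambda)$ and expand $w^\lambda=\sum_j(-\lambda)^jv_j^\beta$, where $v_0^\beta=w$. Cauchy's formula gives, up to negligible $L^2$ errors,
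$$
Ev_{j+1}^\beta=z^\beta\dot e\,v_j^\beta,\quad zv_{j+1}^\beta=z^\beta\dot f\,v_j^\beta\quad\text{on }[0,t_1],\qquad v_j^\beta=0\quad\text{on }[\sigma,t_1].\tag{18}
$$
Put $\beta_0=(t_1-\sigma)/N$. If $\beta+\beta_0\le\gamma/4$, induction using (9) and (18) gives, again up to negligible errors,
$$
v_j^\beta(t)=v_j^{\beta+\beta_0}(t+j\beta_0),\qquad -1\le t\le t_1-j\beta_0,\quad j\le N.
$$
Iterate this with $j=N$. Each step advances time by $t_1-\sigma$, so every point of $[-1,t_1]$ reaches $[\sigma,t_1]$. The total change in $\beta$ is at most $4/N\le\gamma/4$. Hence $v_N^0$ is negligible on all of $[-1,t_1]$.

*Step 4: divisibility.* Regard $v_j=v_j^01_{[-1,t_1]}$ as signals. By (18),
$$
zv_{j+1}-\dot fv_j=a_j+b_j,\qquad (a_j)_+\le0,\qquad (b_j)_-\ge t_1,
$$
and $Ev_{j+1}-\dot ev_j$ has a decomposition of the same kind. Since $f\dot e=e\dot f$, it follows that
$$
Wv_j=A_j+R_j,\qquad (A_j)_+\le1,\qquad (R_j)_-\ge t_1,
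$$
with $A_0=\phi A$ and $A_N=0$. Multiplying the first relation by $W$ gives
$$
zA_{j+1}-\dot fA_j-Wa_j=-zR_{j+1}+\dot fR_j+Wb_j.
$$
The left side has right endpoint at most $2$. The right side has left endpoint at least $t_1>2$. Both are therefore zero. By induction, $W=\phi V$ divides $\dot f^N\phi A$. Cancel $\phi$. ∎

### A.3. Shortening the signal $V$

**Lemma 9.** If $V$ satisfies (14) and $\operatorname{len}V>2h$, then, after a change of frame, there is a nonzero $V'$ satisfying (14) with $\operatorname{len}V'\le\operatorname{len}V-h$.

*Proof.* It suffices to find a nonzero $V'\in\mathcal I$ with hull in $[V_-,V_+-h]$. Indeed, if $V'A=VA'$, then $V(V'w-A')=V'R$. By (11), $A'_+\le A_+$ and $(V'w-A')_-\ge R_-$.

Lemma 6 gives $\phi_0\ne0$, supported in $[0,h]$, with
$$
\phi_0U=f+Y,\qquad f_+\le1-4h,\qquad Y_-\ge1-\tfrac72h.
$$

*Case 1: $t_0:=Y_-<1+4h$.* Put $\gamma=h/10$, $N=\lceil16/\gamma\rceil$ and $\epsilon=h/(4N)$. Lemma 6 gives $\phi_1\ne0$, supported in $[0,2\gamma+\epsilon]$, with
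$$
\phi_1Y=x+Y',\qquad x_+\le t_0+2\epsilon,\qquad Y'_-\ge t_0+2\epsilon+2\gamma.
$$
Since $t_0\le(\phi_1Y)_-\le t_0+2\gamma+\epsilon$, we have $x\ne0$ and $x_-\ge t_0$. Also $(\phi_1f)_+\le t_0-2\gamma$.

Thus $\phi_1\phi_0U=\phi_1f+x+Y'$ has a gap of length $2\gamma$ on each side of $x$. Translate each gap in turn so that it is centered at $1$. The translations are smaller than $8h$ and are units of the ring. Lemma 8 gives
$$
(\partial\phi_1f)^N\in\mathcal I,\qquad \big(\partial(\phi_1f+x)\big)^N\in\mathcal I.
$$
Hence $(\partial x)^{2N}\in\mathcal I$. This signal is nonzero and has length at most $4N\epsilon=h$. A translate serves as $V'$.

*Case 2: $Y_-\ge1+4h$.* Apply Lemma 8 with $\gamma=4h$. It gives $W=\phi_0V=fE-ze$ and $(\partial f)^N\in\mathcal I$, where $e,f$ have hulls in $[4h,1-4h]$.

Here $f\ne0$. Otherwise $W_-\in[1+4h,2]$, and $(Ww)_-=W_--h$ would lie in the gap of $Ww$ given by (14).

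Take a large $K$. By Lemma 6, there are $\phi_2$ supported in $[0,2h]$ and $\phi_3$ supported in $[-K,K]$, not both zero, such that
$$
V'=\phi_2(\partial f)^N-\phi_3V\in\mathcal I
$$
has gaps on $(V_--K-h/4,V_-)$ and $(V_+-h,V_++K+h/4)$. Its hull lies in $[V_--K,V_++K]$, and hence in $[V_-,V_+-h]$. It remains to show that $V'\ne0$. We use a Wronskian, as in the proof of the Mason–Stothers theorem [21].

Suppose $V'=0$. Then $\phi_2\ne0$, and $W$ divides $(\partial^2\phi_0\phi_2f)^N$. Put $q=\lambda_0(\delta_0+\partial^2\vartheta\varphi)$, which has hull $[0,h]$. The definition of $E^\infty$ gives $\partial^2\vartheta E^\infty+qE^\infty=0$. Hence $r=\partial^2\vartheta E+qE$ is supported in $[1-3h,\infty)$. Consider
$$
\begin{aligned}
\Theta&=\partial^2(f\,\vartheta W-W\vartheta f)+qfW\\
&=f^2r-\partial^2\big(f\,\vartheta(ze)-ze\,\vartheta f\big)-qfze.
\end{aligned}
$$
The first expression and (11) show that $\Theta\ne0$ and $\Theta_+=h+f_++W_+$. The second gives $\Theta_-\ge f_-+1+h$. Since $W_-=f_-$ and $f_+\le1-4h$,
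$$
\operatorname{len}(\phi_0\phi_2\Theta)\le3h+\operatorname{len}\Theta\le\operatorname{len}W-h.
$$
This contradicts Lemma 7 with $x=\partial^2\phi_0\phi_2f$. ∎

### A.4. Completion of the proof

Apply Lemma 9 finitely many times to each of the four strings in succession. In one common frame we obtain nonzero signals $V_j$ satisfying (14) for $w_j$, with $\operatorname{len}V_j\le2h$.

Translate $V_j$ so that $(V_j)_-=0$. Then $V_jw_j$ has a gap containing $[1-c_j,\frac52-c_j]$ for some $c_j\in(0,2)$. This interval contains $[i-\frac14,i+\frac14]$ for some $i\in\{0,1,2\}$. Since there are four strings, some value $i$ occurs for at least $i+1$ of them.

Let $\Delta$ be the divided difference of $w_j$ over $i+1$ such indices, and let $V$ be the product of their $V_j$. Then $V_-=0$ and $V_+\le6h$. Hence $V\Delta$ has a gap on $(i-\frac14+6h,\,i+\frac14)$.

On the other hand, $\Delta$ is a fixed compactly supported function, whose hull has been preserved. Lemma 4 and (11) give
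$$
(V\Delta)_-=i-(3i+1)h.
$$
Since $h<1/160$, this point lies in the gap. The contradiction proves Theorem 3(ii). ∎
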